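# From Wasserstein contraction to L² spectral gaps for Gibbs samplers and other sectorial chains with a Lipschitz time reversal

Claude

*Autonomous unpublished manuscript*

**Abstract:** Contraction in Wasserstein distance gives central limit theorems (CLTs) for Lipschitz functions of a Markov chain, under moment conditions. For reversible chains it also gives an $L^2$ spectral gap, and so a CLT for every square-integrable function. We extend this stronger conclusion to non-reversible chains that satisfy a sector condition and whose time reversal expands the distance by at most a finite factor $L$. No moment, smoothing or irreducibility condition is imposed on the chain. The sector condition holds for every deterministic-scan Gibbs sampler. Suppose that a scan of $d\ge2$ Gibbs updates contracts like $C\rho^n$, and that its first update and the reversed scan are $L$-Lipschitz. Then every function of unit variance has asymptotic variance at most a universal constant times
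$$\frac{d^2}{1-\rho}\Big(\log\frac{eCL}{1-\rho}\Big)^{1-2/d}.$$
For every $d\ge3$, a family of Gaussian samplers with overlapping blocks attains this bound up to a universal constant.

**Keywords:** Asymptotic variance, Deterministic scan, Markov chain Monte Carlo, Numerical range, Sector condition, Spectral gap.

## 1. Introduction

A geometric convergence rate in total variation (TV) distance gives a CLT for every function with slightly more than two moments (Jones, 2004). Such rates are hard to obtain in high dimension, where coupling arguments in Wasserstein distance often work better. Jin and Tan (2020) asked whether Wasserstein bounds can take over the task of justifying Monte Carlo standard errors. They obtained CLTs for Lipschitz functions, as Komorowski and Walczuk (2012) had done for Markov processes. A later version of their paper (Jin, revised version) covers weighted Hölder functions and functions with Sobolev-type increments. All these results need regularity of the function. They do not cover the posterior probability of an arbitrary event.

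For reversible chains the restriction is unnecessary, because Wasserstein contraction implies an $L^2$ spectral gap (Chen and Wang, 1994; Ollivier, 2009; Hairer et al., 2014). The underlying operator principle goes back to Krein and to Lax (1954). It extends to normal operators; see Power (2026, Section 2.4.1). By symmetrization it also extends to chains whose time reversal contracts as well, an idea used by Deligiannidis et al. (2021). For non-reversible elliptic diffusions, Monmarché (2022) derives Poincaré inequalities from contraction in the 2-Wasserstein distance. For general non-reversible chains the implication is false (Section 4.4).

This leaves out the deterministic-scan Gibbs sampler with three or more blocks. Chlebicka et al. (2025), Gaitonde and Mossel (2024) and Kwon et al. (2026) transfer a spectral gap from one scan to another. A Wasserstein contraction for one scan does not supply the gap from which those comparisons start.

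This paper supplies it. Theorem 3 shows that a contracting chain whose time reversal is merely Lipschitz has a gap if and only if it satisfies a sector condition. Theorem 4 applies this to Gibbs samplers, and to compositions of reversible updates whose spectra avoid $-1$. Theorem 5 gives the resulting CLT for all square-integrable functions. For Harris ergodic scans it also gives geometric ergodicity in TV, without the smoothing condition of Madras and Sezer (2010). The bounds do not involve the dimension, and $C$ and $L$ enter only through a logarithm. Theorem 6 shows that, when blocks may overlap, both the factor $d^2$ and the exponent $1-2/d$ in the abstract are optimal.

The proof encodes the hypotheses in one holomorphic function on a strip. Its value at the origin is the spectral gap. Contraction controls it on the right edge, the time reversal on the left edge, and the sector condition on the middle line. A function-theoretic estimate then bounds its value at the origin from below.

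Section 2 collects background, Section 3 contains the main results, and Section 4 treats four classes of examples.

## 2. Preliminaries for Markov chains and their spectral gaps

### 2.1. On Markov operators and CLTs

Let $\Phi=\{X_0,X_1,\dots\}$ be a Markov chain on a Polish space $\mathcal X$, with kernel $Q$ and invariant probability $\pi$. We assume that $\pi$ is not a point mass. Let $\mathcal H$ be the space of complex functions in $L^2(\pi)$ with mean zero. Its inner product is linear in the first argument, and $\|Q\|$ denotes the operator norm on $\mathcal H$.

A *time reversal* of $Q$ is a Markov kernel $Q^*$ with $\pi(dx)Q(x,dy)=\pi(dy)Q^*(y,dx)$. It acts on $\mathcal H$ as the adjoint of $Q$. Put
$$\mathcal E(f)=\operatorname{Re}\langle f-Qf,f\rangle=\tfrac12\big(\|f\|^2-\|Qf\|^2+\|f-Qf\|^2\big).\tag{2.1}$$
The *spectral gap* of this form is
$$\gamma(Q)=\inf\{\mathcal E(f):f\in\mathcal H,\ \|f\|=1\}\in[0,2].$$
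The infimum may be restricted to real $f$, since $\mathcal E(f)=\mathcal E(\operatorname{Re}f)+\mathcal E(\operatorname{Im}f)$.

For real $g\in\mathcal H$, write $S_n(g)=\sum_{k<n}g(X_k)$, and let $\sigma^2(g)=\lim n^{-1}E_\pi S_n(g)^2$ when the limit exists. We use two known results.

**Theorem 1** (Gordin and Lifšic, 1978; Derriennic and Lin, 2003). *Suppose that the stationary chain is ergodic and that $g=h-Qh$ for a real $h\in\mathcal H$. Then $\sigma^2(g)=\|h\|^2-\|Qh\|^2$, and $S_n(g)/\sqrt n\Rightarrow N(0,\sigma^2(g))$ from $\pi$-almost every starting point.*

**Theorem 2** (Meyn and Tweedie, 1993, Proposition 17.1.6; Kontoyiannis and Meyn, 2012, Theorem 1.3). *Let $\Phi$ be Harris ergodic. A CLT for $S_n(g)$ that holds for one initial distribution holds for all of them. If $\|Q\|<1$, then $\Phi$ is geometrically ergodic in TV from $\pi$-almost every starting point.*

### 2.2. On contraction in Wasserstein distance

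Fix a symmetric measurable cost $\psi:\mathcal X^2\to[0,\infty)$ that vanishes on the diagonal and dominates some continuous metric. Let $W_\psi(\mu,\nu)$ be the infimum of the expected cost over all couplings of $\mu$ and $\nu$. For a function $f$ and a Markov kernel $P$, define
$$[f]=\sup_{x\ne y}\frac{|f(x)-f(y)|}{\psi(x,y)},\qquad [P]=\sup\{[Pf]: f\text{ real, bounded and measurable},\ [f]\le1\}.$$
Bounded functions with $[f]<\infty$ are dense in $L^2(\pi)$, by tightness and the Stone–Weierstrass theorem. Clearly $[PP']\le[P][P']$. Integrating against a coupling shows that
$$W_\psi(\delta_xP,\delta_yP)\le L\psi(x,y)\ \text{ for all }x,y\quad\Longrightarrow\quad[P]\le L.\tag{2.2}$$
We use Wasserstein bounds only through (2.2).

**Remark 1.** The triangle inequality is not required. We may therefore use the costs $\psi=\psi_0^{\,r}\{V(x)+V(y)\}^{1-r}$ that arise in drift and contraction arguments (Hairer et al., 2011). Here $\psi_0$ is a continuous metric, $V\ge1$ and $0<r<1$. If $W_{\psi_0}(\delta_xP,\delta_yP)\le L_0\psi_0(x,y)$ and $PV\le L_1V$, then Hölder's inequality gives $[P]\le L_0^rL_1^{1-r}$.

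### 2.3. On products of reversible kernels

A *Gibbs update* is a $\pi$-reversible kernel $P$ with $P^2=P$. It acts on $\mathcal H$ as an orthogonal projection. Redrawing a block of coordinates from its full conditional distribution is the standard example. The scan $P_1\cdots P_d$ performs $P_1$ first.

Products of projections and of related operators are known to be sectorial (Delyon and Delyon, 1999; Cohen et al., 2014; Badea and Seifert, 2016). We need the precise angle, so we include a proof. It is related to Asplund's (1970) criterion for cyclic monotonicity.

**Lemma 1.** *Let $T$ be a product of $k\ge1$ self-adjoint operators on $\mathcal H$ with spectra in $[-\lambda,1]$, where $0\le\lambda<1$. Put $\beta=(1+\lambda)/(1-\lambda)$. For all $f\in\mathcal H$,*
$$|\operatorname{Im}\langle Tf,f\rangle|\le\beta\cot\Big(\frac{\pi}{k+1}\Big)\operatorname{Re}\langle f-Tf,f\rangle,\qquad \|f-Tf\|^2\le k\beta\big(\|f\|^2-\|Tf\|^2\big).$$

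**Proof.** Apply the factors one at a time to obtain $f_0=f,f_1,\dots,f_k=Tf$. Since $(1-x)^2\le\beta(1-x^2)$ on $[-\lambda,1]$,
$$\sum_{j=1}^k\|f_j-f_{j-1}\|^2\le\beta\big(\|f\|^2-\|Tf\|^2\big).$$
The second claim follows by Cauchy–Schwarz.

Put $f_{k+1}=f_0$ and $\zeta=\sum_{j=0}^k\langle f_j-f_{j+1},f_j\rangle$. The terms with $j<k$ are real, so $\operatorname{Im}\zeta=\operatorname{Im}\langle Tf,f\rangle$. By the identity in (2.1),
$$\operatorname{Re}\zeta=\tfrac12\sum_{j=0}^k\|f_j-f_{j+1}\|^2\le\beta\operatorname{Re}\langle f-Tf,f\rangle.$$
Let $\omega=e^{2\pi i/(k+1)}$ and take the discrete Fourier expansion $f_j=\sum_{l=0}^k\omega^{jl}\hat f_l$. Then $\zeta=(k+1)\sum_l(1-\omega^l)\|\hat f_l\|^2$. Every $w=1-\omega^l$ satisfies $|\operatorname{Im}w|\le\cot(\pi/(k+1))\operatorname{Re}w$, and hence so does $\zeta$. ∎

## 3. Main results

Section 3.1 proves the general bound on the spectral gap. Section 3.2 specializes it to deterministic scans, and Section 3.3 derives the CLT.

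### 3.1. A spectral gap based on contraction in Wasserstein distance

We use the following assumptions.

**A₁** (contraction). There are $C\ge1$ and $0<\rho<1$ such that $[Q^n]\le C\rho^n$ for all $n\ge0$.

**A₂** (Lipschitz reversal). Some time reversal satisfies $[Q^*]\le L$, where $1\le L<\infty$.

**A₃** (sector condition). There is $0\le K<\infty$ such that $|\operatorname{Im}\langle Qf,f\rangle|\le K\mathcal E(f)$ for all $f\in\mathcal H$.

Jin and Tan (2020) assume $W_\psi(\delta_xQ^n,\delta_yQ^n)\le C'r(n)\psi(x,y)$, with conditions on $r$ that force $\inf_n r(n)=0$. This implies A₁, by (2.2) and submultiplicativity. Assumption A₃ is the usual sector condition; see Varadhan (1995). Throughout, we write
$$\kappa=1-\rho,\qquad\Lambda=\log\frac{eCL}{\kappa}\ \ge 1.$$

The first lemma reduces the problem to a scalar function. It uses conjugation by complex powers of a weight, as in Combes and Thomas (1973). Here the weight is an operator built from the chain itself.

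**Lemma 2.** *Assume A₁ and A₂, and put $b=\kappa/(2C^2L^2)$. There is a holomorphic function $F$ on $|\operatorname{Re}z|<2$ such that:*

1. *$F(0)=\gamma(Q)$;*
2. *for real $t$, $F(it)$ lies in the closure of $\{\langle v-Qv,v\rangle:v\in\mathcal H,\ \|v\|=1\}$;*
3. *$|1-F|\le\rho^{1/4}$ on $\operatorname{Re}z=1$, and $|1-F|\le b^{-1/4}$ on $|\operatorname{Re}z|\le1$.*

**Proof.** Choose real bounded functions $f_1,f_2,\dots$ with mean zero and $[f_j]\le1$ whose span is dense in $\mathcal H$. Let $w$ range over finite words in the two letters $Q$ and $Q^*$, including the empty word. If $w$ has $n$ letters $Q$ and $k$ letters $Q^*$, give it the weight $c_w=\rho^{-n}b^k$.

Such a word has the form $Q^{n_0}Q^*Q^{n_1}\cdots Q^*Q^{n_k}$, so $[wf_j]\le C^{k+1}L^k\rho^n$. Summing over $n_0,\dots,n_k$ and then over $k$ gives
$$\sum_wc_w[wf_j]^2\le\sum_{k\ge0}(bL^2)^k\Big(\frac{C^2}{\kappa}\Big)^{k+1}=\frac{2C^2}{\kappa}.\tag{3.1}$$

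Define
$$\mathfrak q(h)=\sum_{j\ge1}2^{-j}\sum_wc_w|\langle h,wf_j\rangle|^2,\qquad h\in\mathcal H.$$
This is a sum of continuous nonnegative quadratic forms, so it is closed on the domain where it is finite. That domain is dense. Indeed, fix $x_0$. If $h\in\mathcal H$ vanishes outside $\{\psi(\cdot,x_0)\le r\}$, then
$$|\langle h,wf_j\rangle|=\Big|\int h\,\{wf_j-wf_j(x_0)\}\,d\pi\Big|\le r\,[wf_j]\,\|h\|.$$
Thus $\mathfrak q(h)<\infty$ by (3.1), and such functions $h$, with $r$ arbitrary, are dense in $\mathcal H$.

There is therefore a nonnegative self-adjoint operator $D$ with domain $\{\mathfrak q<\infty\}$ and $\|Dh\|^2=\mathfrak q(h)$. It is injective because the $f_j$ have dense span. Since $c_{Qw}=c_w/\rho$ and $c_{Q^*w}=bc_w$, both $Q$ and $Q^*$ preserve this domain, and
$$\|DQ^*h\|\le\rho^{1/2}\|Dh\|,\qquad\|DQh\|\le b^{-1/2}\|Dh\|.\tag{3.2}$$

Let $\mathcal D$ be the union of the spectral subspaces of $D$ for the intervals $[1/r,r]$, $r>1$. It is dense in $\mathcal H$. For a unit vector $u\in\mathcal D$, put
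$$q_u(z)=\langle QD^zu,D^{-\bar z}u\rangle.$$
This function is entire and bounded on vertical strips. With the unit vector $v=D^{it}u$, we have
$$q_u(it)=\langle Qv,v\rangle,\quad q_u(1+it)=\langle v,DQ^*D^{-1}v\rangle,\quad q_u(-1+it)=\langle DQD^{-1}v,v\rangle.$$
By (3.2), the three moduli are at most $1$, $\rho^{1/2}$ and $b^{-1/2}$. The three-lines theorem gives
$$|q_u(x+it)|\le\rho^{x/2},\qquad|q_u(-x+it)|\le b^{-x/2},\qquad0\le x\le1.$$

The infimum defining $\gamma(Q)$ can be taken over real functions, for which $\langle Qf,f\rangle$ is real. By density there are unit vectors $u_n\in\mathcal D$ with $1-q_{u_n}(0)\to\gamma(Q)$. The functions $1-q_{u_n}(z/2)$ are uniformly bounded on $|\operatorname{Re}z|<2$. By Montel's theorem a subsequence converges locally uniformly, and its limit has the three properties. ∎

The next lemma is the main estimate. Step 2 of its proof uses Landau's argument from the theory of zero-free regions (Titchmarsh, 1986, Section 3.9).

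**Lemma 3.** *Let $0\le\alpha<1$, $s=\cos(\alpha\pi/2)$ and $\delta,M>0$. Let $F$ be holomorphic near the strip $|\operatorname{Re}z|\le1$, with $F(0)=\gamma\ge0$. Suppose that*

- *$|F-\gamma|\le M$ on the strip;*
- *$\operatorname{Re}F\ge\delta$ on $\operatorname{Re}z=1$;*
- *$\operatorname{Re}F\ge\max(\gamma,s|F|)$ on $\operatorname{Re}z=0$.*

*Then, for any $N\ge\max\{1,\log(2M/\delta)\}$,*
$$\gamma\ge\frac{\delta\,s^{1+\alpha}}{24\,(64N)^\alpha}.$$

**Proof.** We may assume $\gamma\le\delta/2$. Put $G=F-\gamma$. The minimum principle for bounded harmonic functions gives
$$\operatorname{Re}F(x+it)\ge\delta x,\qquad\operatorname{Re}G(x+it)\ge\delta x/2,\qquad0\le x\le1.\tag{3.3}$$
The Poisson kernel of the strip $0<\operatorname{Re}z<1$ for its left edge is
$$p_x(t)=\frac{\sin\pi x}{2(\cosh\pi t-\cos\pi x)},$$
and that for its right edge is $p_{1-x}$. It satisfies
$$\int_{\mathbb R}|p_x'|=2p_x(0)=\cot\frac{\pi x}2,\qquad\int_{-t}^tp_x=\frac2\pi\arctan\Big(\tanh\frac{\pi t}2\cot\frac{\pi x}2\Big).\tag{3.4}$$

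*Step 1: a lower bound on the positive real axis.* Let $\epsilon>0$. The harmonic function $\arg(F+\epsilon)$ is bounded and continuous on $0\le\operatorname{Re}z\le1$. Its modulus is at most $\alpha\pi/2$ on the left edge and $\pi/2$ on the right edge. By (3.4) and the Cauchy–Riemann equations,
$$\big|\partial_x\log|F+\epsilon|\big|=|\partial_t\arg(F+\epsilon)|\le\frac{\alpha\pi}2\cot\frac{\pi x}2+\frac\pi2\tan\frac{\pi x}2.$$
Integrate from $x$ to $1/2$, use $\sin(\pi x/2)\ge x$, and let $\epsilon\downarrow0$. This gives $|F(1/2)|\le\sqrt2\,x^{-\alpha}|F(x)|$. Hence, by (3.3),
$$|F(x)|\ge\delta x^\alpha/3,\qquad0<x\le1/2.\tag{3.5}$$

*Step 2: an upper bound on a segment of the imaginary axis.* Put $G_1(z)=G(z)/z$. Then $|G_1|\le M$ on the closed unit disc. The number $G_1(0)=G'(0)$ is real, because $\operatorname{Re}G(it)$ is minimal at $t=0$. It is at least $\delta/2$ by (3.3).

Let $\zeta_1,\dots,\zeta_k$ be the zeros of $G_1$ in $|z|\le1/2$, with multiplicity. By (3.3), $\operatorname{Re}\zeta_j\le0$. Put $G_2=G_1/\prod_j(z-\zeta_j)$. On the unit circle we have $|z-\zeta_j|\ge|\zeta_j|$, so $|G_2/G_2(0)|\le2M/\delta\le e^N$ there, and hence on the disc.

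Thus $\varphi=\log(G_2/G_2(0))$ is holomorphic on $|z|<1/2$, with $\varphi(0)=0$ and $\operatorname{Re}\varphi\le N$. Carathéodory's inequality bounds its $j$th Taylor coefficient by $2N2^j$. It follows that $|\varphi'|\le16N$ on $|z|\le1/4$. Consequently
$$\operatorname{Re}\frac{G_1'}{G_1}(z)=\operatorname{Re}\varphi'(z)+\sum_j\operatorname{Re}\frac1{z-\zeta_j}\ge-16N\qquad(\operatorname{Re}z>0,\ |z|\le1/4).$$

The left side is the $t$-derivative of $\arg G(x+it)-\arg(x+it)$, where both arguments lie in $(-\pi/2,\pi/2)$. Put $t_0=s/(32N)$. For $0<t\le t_0$ and small $x>0$, integration gives
$$\arg G(x+it)\ge\arg(x+it)+\arg G(x)-16Nt.$$
As $x\downarrow0$, the right side tends to $\pi/2-16Nt$. Therefore
$$\operatorname{Re}G(it)\le16N|t|\,|G(it)|.$$
For $-t_0\le t<0$, integration in the opposite direction gives the same bound.

On the imaginary axis $|G|\le|F|$, since $\operatorname{Re}G\ge0$. For $|t|\le t_0$ we obtain
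$$s|F(it)|\le\gamma+\operatorname{Re}G(it)\le\gamma+\tfrac s2|F(it)|,$$
and so $|F(it)|\le2\gamma/s$.

*Step 3: comparison of the two bounds.* Let $\epsilon>2\gamma/s$. The function $\operatorname{Re}\{\epsilon/(\epsilon+F)\}$ is bounded, harmonic and nonnegative on $0\le\operatorname{Re}z\le1$. By Step 2, it is at least $1/2$ on the segment $[-it_0,it_0]$.

Since $t_0\le1/32$, formula (3.4) shows that this segment has harmonic measure at least $1/2$ from the point $x_0=t_0/2$. Hence $\epsilon/|\epsilon+F(x_0)|\ge1/4$, and $|F(x_0)|\le4\epsilon$. Let $\epsilon\downarrow2\gamma/s$ and use (3.5) to get
$$\frac\delta3\Big(\frac s{64N}\Big)^\alpha\le\frac{8\gamma}s.\qquad∎$$

**Theorem 3.** *Assume A₁ and A₂. Then $\gamma(Q)>0$ if and only if A₃ holds. In that case, with $\alpha=\frac2\pi\arctan K$,*
$$\gamma(Q)\ge\frac{1-\rho}{2\cdot10^4\,(1+K^2)\,\Lambda^{\alpha}}.\tag{3.6}$$

**Proof.** If $\gamma(Q)>0$, then $|\operatorname{Im}\langle Qf,f\rangle|\le\|f\|^2\le\mathcal E(f)/\gamma(Q)$, which is A₃.

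Conversely, assume A₃. The function in Lemma 2 satisfies the hypotheses of Lemma 3 with
$$s=(1+K^2)^{-1/2},\qquad\delta=\kappa/4\le1-\rho^{1/4},\qquad M=2b^{-1/4}.$$
Here $2M/\delta=16\cdot2^{1/4}(CL)^{1/2}\kappa^{-5/4}\le(eCL/\kappa)^3$, so we may take $N=3\Lambda$. This gives $\gamma(Q)\ge\kappa s^2/(96\cdot192\,\Lambda^\alpha)$, and (3.6) follows. ∎

**Remark 2.** For a reversible chain $K=\alpha=0$. The logarithm then disappears, and (3.6) is the classical bound up to a constant. None of our numerical constants has been optimized.

### 3.2. Spectral gaps for deterministic scans

Let $Q=P_1\cdots P_d$, where $d\ge2$ and each $P_j$ is $\pi$-reversible. The reversed scan is a time reversal of $Q$. We replace A₂ by the following assumption.

**A₂′.** $[P_d\cdots P_1]\le L$ and $[P_1]\le L$, where $1\le L<\infty$.

It holds with $L=\prod_j\max(1,[P_j])$ whenever every update is Lipschitz. No single update needs to contract, and neither does the reversed scan.

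**Theorem 4.** *Assume A₁ and A₂′.*

*(a) Suppose that every $P_j$ has spectrum in $[-\lambda,1]$, with $0\le\lambda<1$, and put $\beta=(1+\lambda)/(1-\lambda)$. Then (3.6) holds with $K=\beta\cot(\pi/(d+1))$, and*
$$\|Q\|^2\le1-\frac{2\gamma(Q)}{1+\beta d}<1.$$

*(b) If every $P_j$ is a Gibbs update, then*
$$\gamma(Q)\ge10^{-6}\,\frac{1-\rho}{d^2\,\Lambda^{1-2/d}},\tag{3.7}$$
*and*
$$\sum_{j=1}^d\|f-P_jf\|^2\ge\tfrac12\gamma(Q)\|f\|^2,\qquad f\in\mathcal H.\tag{3.8}$$

**Proof.** Part (a) follows from Lemma 1, Theorem 3 and (2.1).

For (b), we first improve the angle by passing to $R=QP_1$. Since $P_1Q=Q$, we have $R^n=Q^nP_1$ for $n\ge1$. Thus $[R^n]\le CL\rho^n$, and the time reversal $R^*=P_1Q^*$ satisfies $[R^*]\le L^2$. The logarithm associated with $R$ is therefore at most $3\Lambda$.

With $f_1=P_1f$,
$$\langle f-Rf,f\rangle=\|f-f_1\|^2+\langle f_1-P_2\cdots P_df_1,f_1\rangle.$$
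Lemma 1, with $k=d-1$ and $\lambda=0$, shows that $R$ satisfies A₃ with $K=\cot(\pi/d)$. Then $\alpha=1-2/d$ and $1+K^2=\sin^{-2}(\pi/d)\le d^2/4$. Theorem 3 gives
$$\gamma(R)\ge\frac{\kappa}{15000\,d^2\Lambda^{1-2/d}}.$$

To return to $Q$, let $f\in\mathcal H$ and $h=Qf$. Then $Rh=Qh$, so $\gamma(R)\|h\|^2\le\mathcal E(h)$. By (2.1), $\|f-h\|^2\le2\mathcal E(f)$. Since $\mathcal E^{1/2}$ is a seminorm bounded by $\sqrt2\|\cdot\|$, we get $\mathcal E(h)^{1/2}\le3\mathcal E(f)^{1/2}$. Using $\gamma(R)\le2$,
$$\|f\|\le\|h\|+\|f-h\|\le5\{\mathcal E(f)/\gamma(R)\}^{1/2}.$$
So $\gamma(Q)\ge\gamma(R)/25$, which proves (3.7).

For (3.8) we use the argument behind the quantum union bound (O'Donnell and Venkateswaran, 2022). Put $e_j=(I-P_j)P_{j+1}\cdots P_df$. Then $\sum_je_j=f-Qf$ and $\sum_j\|e_j\|^2=\|f\|^2-\|Qf\|^2\le2\mathcal E(f)$. Hence
$$\mathcal E(f)=\operatorname{Re}\sum_j\langle e_j,f-P_jf\rangle\le\{2\mathcal E(f)\}^{1/2}\Big(\sum_j\|f-P_jf\|^2\Big)^{1/2}.\qquad∎$$

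**Remark 3.** The spectral condition in (a) holds for every positive semidefinite update, and for every reversible update whose holding probability is bounded away from zero. So (a) covers Metropolis-within-Gibbs samplers built from such steps. Inequality (3.8) says that the random scan $d^{-1}\sum_jP_j$ has gap at least $\gamma(Q)/(2d)$.

### 3.3. CLTs for all square-integrable functions

**Theorem 5.** *Assume either A₁–A₃ or the hypotheses of Theorem 4(a). For every real $g\in\mathcal H$ and $\pi$-almost every starting point,*
$$\frac{S_n(g)}{\sqrt n}\Rightarrow N(0,\sigma^2(g)),\qquad\sigma^2(g)\le\Big(\frac2{\gamma(Q)}-1\Big)\|g\|^2.$$
*In particular, a scan of $d\ge2$ Gibbs updates that satisfies A₁ and A₂′ has*
$$\sigma^2(g)\le2\cdot10^6\,\frac{d^2}{1-\rho}\Big(\log\frac{eCL}{1-\rho}\Big)^{1-2/d}\|g\|^2.\tag{3.9}$$
*If $\Phi$ is Harris ergodic, the CLT holds for every initial distribution. A Harris ergodic scan as in Theorem 4(a) is also geometrically ergodic in TV from $\pi$-almost every starting point.*

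**Proof.** By Theorem 3 or 4, $\gamma(Q)>0$. Hence every $Q$-invariant function in $L^2(\pi)$ is constant, and the stationary chain is ergodic. By the Lax–Milgram lemma, the equation $h-Qh=g$ has a real solution $h\in\mathcal H$ with $\|h\|\le\|g\|/\gamma(Q)$. Theorem 1 gives the CLT, with
$$\sigma^2(g)=\|h\|^2-\|h-g\|^2=2\langle g,h\rangle-\|g\|^2.$$
This yields the variance bound, and (3.7) gives (3.9). The last two statements follow from Theorems 2 and 4(a). ∎

## 4. Applications

### 4.1. CLT for Gibbs samplers with log-concave full conditionals

Let $\pi\propto e^{-U}$ be a probability density on $\mathbb R^{p_1}\times\dots\times\mathbb R^{p_d}$, with $U\in C^2$ and $d\ge2$. Let $P_j$ redraw the $j$th block, and let $\psi$ be the Euclidean distance. Suppose that, everywhere and for each $j$,
$$\nabla^2_{jj}U\succeq M_0I,\qquad\|\nabla^2_{j,-j}U\|\le M_1,\tag{4.1}$$
where $M_0>0$. The function $U$ need not be jointly convex.

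**Proposition 1.** *Under (4.1) and A₁, the CLT holds for every real $g\in\mathcal H$ and every initial distribution. The bound (3.9) holds with $L=(1+M_1/M_0)^d$.*

**Proof.** Fix two values $y,y'$ of the conditioning blocks. Run stationary Langevin diffusions $Y_t,Y_t'$ for the two conditional distributions, driven by the same Brownian motion. By (4.1), for almost every $t$,
$$\frac{d}{dt}|Y_t-Y'_t|\le-M_0|Y_t-Y_t'|+M_1|y-y'|.$$
Letting $t\to\infty$ shows that the conditional distributions are within Wasserstein distance $(M_1/M_0)|y-y'|$. Hence $[P_j]\le1+M_1/M_0$.

The scan has an everywhere positive transition density, so it is Harris ergodic (Tierney, 1994). Theorem 5 applies. ∎

If $d$, $C$, $\rho$ and $M_1/M_0$ do not depend on the block dimensions, then neither does the variance bound. This holds simultaneously for the posterior probabilities of all events.

### 4.2. Spectral gaps for spin systems

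Let $\pi$ be a strictly positive Markov random field with finitely many spin values, on a graph with $p$ vertices and maximum degree $\Delta\ge1$. Partition the vertices into $d$ independent sets, with $2\le d\le\Delta+1$. Let $P_j$ redraw the $j$th set, and let $\psi$ be the Hamming distance.

Couple two updates so that a site receives the same spin whenever its neighbors agree. This gives $[P_j]\le1+\Delta$, so A₂′ holds with $L=(1+\Delta)^d$. Sites in one set are conditionally independent. By the Efron–Stein inequality, the left side of (3.8) is therefore at most the corresponding sum over single-site updates.

Consequently, if the scan satisfies A₁, single-site Glauber dynamics has spectral gap at least $c(\Delta,C,\rho)/p$, with $c(\Delta,C,\rho)>0$. Contraction is needed only for $\pi$ itself. The approach of Blanca et al. (2022) gives stronger, entropic conclusions, but assumes contraction under all pinnings.

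### 4.3. Gaussian samplers that attain the variance bound

Fix $d\ge3$, and put $\alpha=1-2/d$ and $K=\cot(\pi/d)=\tan(\alpha\pi/2)$. Then $d/6\le K\le d/\pi$. The examples are built from a polynomial approximation to $(1-z)^\alpha$.

**Lemma 4.** *For each integer $m\ge1$ there is a polynomial $a(z)=1-\sum_{k=1}^ma_kz^k$, with all $a_k\ge0$, such that*
$$|\operatorname{Im}a|\le K\operatorname{Re}a\ \text{ on }|z|=1,\qquad0<a(1)\le\frac{2\cdot10^4}{d^2m^\alpha}.$$

**Proof.** The binomial series gives $(1-z)^\alpha=\sum_{k\ge1}\nu_k(1-z^k)$, with $\nu_k>0$ and $\nu_1=\alpha$. Its tails $\tau_j=\sum_{k>j}\nu_k$ satisfy $\tau_0=1$ and
$$\tau_j=\prod_{k=1}^j\Big(1-\frac\alpha k\Big)\le e(1-\alpha)j^{-\alpha},\qquad j\ge1.$$
Define
$$u(z)=\sum_{k=1}^m\nu_k(1-z^k),\qquad v(z)=\frac1m\sum_{k=1}^m(1-z^k),\qquad\chi(w)=K\operatorname{Re}w-|\operatorname{Im}w|.$$
The function $\chi$ is superadditive and positively homogeneous. Let $z=e^{i\theta}$ with $|\theta|\le\pi$, and put $y=\min(1,m|\theta|)$.

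Since $\chi((1-z)^\alpha)\ge0$ and $2K+1\le d$, we have $\chi(u)\ge-(2K+1)\tau_m\ge-2em^{-\alpha}$. Since $\operatorname{Re}u\ge0$, we also have
$$\chi(u)\ge-|\theta|\sum_{k\le m}k\nu_k\ge-|\theta|\sum_{j<m}\tau_j\ge-4|\theta|m^{1-\alpha}.$$
Together these give $\chi(u)\ge-6m^{-\alpha}y$.

Next, $|\operatorname{Im}v|\le y$ and $\operatorname{Re}v\ge y^2/15$. For $m|\theta|\le\pi$, the second bound follows from $1-\cos x\ge2x^2/\pi^2$. For $m|\theta|>\pi$, it follows from $\sum_{k=1}^m\cos k\theta\le\pi/(2|\theta|)\le m/2$.

Hence $\tilde a=u+m^{-\alpha}(v+184/K^2)$ satisfies
$$\chi(\tilde a)\ge m^{-\alpha}\big(Ky^2/15-7y+184/K\big)\ge0.$$
Finally, $\tilde a(1)=184/(K^2m^\alpha)$ and $\tilde a(0)\ge\nu_1\ge1/3$. Take $a=\tilde a/\tilde a(0)$. ∎

**Theorem 6.** *Let $d\ge3$ and $m\ge1$ be integers, let $0<\epsilon\le d^{-2}$, and put $B=1+\epsilon d^22^m$. There are a nondegenerate finite-dimensional Gaussian distribution $\pi$, a metric $\psi$ given by a norm, and a scan of $d$ Gibbs updates with overlapping blocks that satisfies A₁ and A₂′ with*
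$$C=1,\qquad\rho=(1-\epsilon/2)^d,\qquad L=2B^2(1+\epsilon2^m)^d.$$
*For this scan, some linear function $g$ with $\|g\|=1$ has*
$$\sigma^2(g)\ge10^{-6}\,\frac{d^2m^{1-2/d}}{1-\rho}.$$

**Proof.** *The target.* Let $Z$ be the $p\times p$ shift matrix, with $Ze_i=e_{i+1}$ and $Ze_p=0$. The dimension $p$ will be chosen large. With $a$ from Lemma 4, put
$$A=a(Z),\qquad H=(A+A^\top)/2,\qquad J=(A-A^\top)/2.$$
For $v\in\mathbb C^p$,
$$v^*Av=\frac1{2\pi}\int_{-\pi}^\pi a(e^{i\theta})\Big|\sum_jv_je^{ij\theta}\Big|^2d\theta.$$
Thus $\pm iJ\preceq KH$ and $0\preceq H\preceq2I$.

Put $\phi=2\pi/d$ and $\eta=\epsilon a(1)\in(0,1)$. For $k\in\mathbb Z/d\mathbb Z$, define
$$\Gamma_k=(1-\eta)\Big\{I-\epsilon\frac{1-\cos k\phi}{1-\cos\phi}H-\epsilon\frac{\sin k\phi}{\sin\phi}J\Big\}+\eta\,\mathbf 1_{\{k=0\}}I.$$
Then $\Gamma_0=I$, $\Gamma_{-k}=\Gamma_k^\top$, and $\Gamma_1=T:=(1-\eta)(I-\epsilon A)$. The expression in braces equals $V_0+e^{ik\phi}V_++e^{-ik\phi}V_-$, where
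$$V_0=I-\frac{\epsilon H}{1-\cos\phi},\qquad V_\pm=\frac{\epsilon}{2\sin\phi}(KH\pm iJ).$$
These three matrices are positive semidefinite; for $V_0$, use $1-\cos\phi\ge8/d^2$. The block matrix $(\Gamma_{j-k})_{j,k=1}^d$ is therefore at least $\eta I$.

Let $\pi$ be the centered Gaussian distribution of $(Y_1,\dots,Y_d)$ with this covariance. Let $P_j$ keep $y_j$ and redraw all other blocks given $y_j$.

*Contraction.* Couple two copies of $P_j$ with common noise. Their difference changes from $(y_k)_k$ to $(\Gamma_{k-j}y_j)_k$. So $Q$ changes it to $(\Gamma_kT^{d-1}y_1)_k$, whose first block is $T^dy_1$. The reversed scan changes it to $(\Gamma_{k-1}(T^\top)^{d-1}y_d)_k$.

On $\mathbb R^p$ use the norm $|v|_\circ=\sum_i2^{-i}|v_i|$ and the induced operator norm. We have $|Z|_\circ\le1/2$, $|Z^\top|_\circ\le2$ and $\sum_ka_k<1$. Hence
$$|T|_\circ\le1-\epsilon/2,\qquad|T^\top|_\circ\le1+\epsilon2^m,\qquad|H|_\circ,|J|_\circ\le2^{m+1}.$$
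Both trigonometric ratios in $\Gamma_k$ have modulus at most $d^2/4$, so $|\Gamma_k|_\circ\le B$.

Let $\psi$ be given by the norm
$$\max\Big\{|y_1|_\circ,\ \frac1{2B}\max_k|y_k|_\circ\Big\}.$$
The couplings above multiply this norm by at most $\rho$ for $Q$, at most $1$ for $P_1$, and at most $L$ for the reversed scan. Now apply (2.2).

*The variance.* Let $\xi=p^{-1/2}(1,\dots,1)^\top$ and $g(y)=\xi^\top y_1$. Then $\|g\|=1$ and $\langle Q^ng,g\rangle=\xi^\top T^{dn}\xi$. These covariances are nonnegative, because $T$ has nonnegative entries.

As $p\to\infty$, $\xi^\top Z^k\xi\to1$ for each $k$. Hence $\xi^\top T^{dn}\xi\to(1-\eta)^{2dn}$ for each $n$. Since $\|Q\|<1$ by Theorem 4, we have $\sigma^2(g)=1+2\sum_{n\ge1}\langle Q^ng,g\rangle$. Fatou's lemma gives
$$\liminf_{p\to\infty}\sigma^2(g)\ge\frac1{1-(1-\eta)^{2d}}\ge\frac1{2d\epsilon\,a(1)}\ge\frac1{8(1-\rho)\,a(1)},$$
where the last step uses $1-\rho\ge d\epsilon/4$. By Lemma 4, the claim holds for large $p$. ∎

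**Remark 4.** Theorem 6 shows that (3.9) is sharp in three respects.

1. Take $\epsilon=d^{-2}2^{-m}$ with $m\ge\log d$. We may then use $C=1$ and $L=12$, and $\Lambda\le5m$. So (3.9) is attained up to a universal constant for every $d\ge3$, along a sequence with $\rho\to1$. In particular, the reversible order $(1-\rho)^{-1}$ fails even for bounded $C$ and $L$.
2. Fix $d$, take $\epsilon=d^{-2}$, and let $m\to\infty$. Then $C$ and $\rho$ are fixed, and $\log L$ is of order $m$. So the factor $(\log L)^{1-2/d}$ is necessary.
3. In the examples of item 2, use instead the largest Euclidean norm of a block. Each $\Gamma_k$ is a cross-covariance of standard normal vectors, so it has Euclidean operator norm at most $1$, and $L=1$. By equivalence of norms, A₁ holds with the same $\rho$ and some finite $C$. So the dependence on $C$ cannot be removed either.

We do not prove sharpness within the smaller class of samplers with disjoint blocks.

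### 4.4. A reducible chain without the sector condition

Consider the Bernoulli shift of Jin and Tan (2020, Section 4.3), written in binary digits. The state space is $\{0,1\}^{\mathbb N}$, with $\psi(x,y)=\sum_{k\ge1}2^{-k}|x_k-y_k|$. The kernel $Q$ inserts a fair bit at the front, and $Q^*$ deletes the first bit. Thus A₁ and A₂ hold with $C=1$, $\rho=1/2$ and $L=2$.

The function $g(x)=\sum_{k\ge1}(2x_k-1)/k$ belongs to $\mathcal H$. In stationarity, $S_n(g)$ is a weighted sum of independent signs, and at least $n/2$ of the weights are at least $\log(n/2)$. Hence $E_\pi S_n(g)^2/n\to\infty$. Since $E_\pi S_n(g)^4\le3\{E_\pi S_n(g)^2\}^2$, the Paley–Zygmund inequality shows that $S_n(g)/\sqrt n$ is not tight. The sector condition therefore cannot be omitted from Theorem 5.
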